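\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Best possible rates for predictive distributions]{Best possible convergence rates for predictive distributions matching sample means and variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha_n$ be the conditional law of $X_{n+1}$ given $X_1,\ldots,X_n$, where the $X_i$ take values in $\R^p$. Call $(\alpha_n)$ moment matching if, starting from a sample with nonsingular covariance matrix, the mean and covariance of $\alpha_n$ are the sample mean $M_n$ and the sample covariance $Q_n$. Garelli, Leisen, Pratelli and Rigo showed that $\mathcal{N}(M_n,Q_n)$ converges in total variation, essentially at rate $n^{-1/2}$. We determine how far this rate can be improved. Fix $u\ge 2$ and constants $d_n\uparrow\infty$. Some moment matching sequence satisfies $d_n\norm{\alpha_n-\alpha}\overset{P}\longrightarrow 0$, for a non-degenerate random probability measure $\alpha$ with a.s.\ finite $u$-th moment, if and only if
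$$\sum_n\frac{d_n^{\,u-1}}{n^{1+u/2}}<\infty.$$
In particular, for non-degenerate limits, the rate $(\log n)^{1+\epsilon}/n$ is attainable in probability while $(\log n)/n$ is not. Every attainable rate is achieved by explicit finite Gaussian mixtures that depend only on $n$, $M_n$ and $Q_n$. We also answer a question of the above authors on their location-scale predictives. These are never faster than $n^{-1/2}$, and they have this rate if and only if the kernel has a finite fourth moment and its density satisfies a weighted bounded variation condition.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

\noindent Throughout, $X_1,X_2,\ldots$ are random vectors in $\R^p$ and $\F_n=\sigma(X_1,\ldots,X_n)$. The $n$-th {\em predictive distribution} is
$$\alpha_n(\cdot)=P(X_{n+1}\in\cdot\mid\F_n).$$
In the predictive approach to Bayesian inference, the $\alpha_n$ are chosen first and $P$ is the law they generate; see \cite{BDLPR} and \cite{DLPR}. Predictive resampling \cite{FHW} starts from $s$ observations, simulates the following ones from $\alpha_s,\alpha_{s+1},\ldots$, and bases inference on the limit of the $\alpha_n$. The simulation has to be stopped at some point, so it matters how quickly the limit is approached.

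\medskip

\noindent Write
$$M_n=\frac1n\sum_{i=1}^nX_i\quad\text{and}\quad Q_n=\frac1n\sum_{i=1}^n(X_i-M_n)(X_i-M_n)^\top.$$
We fix $s$ and the law of $(X_1,\ldots,X_s)$, asking only that these vectors are square integrable and that $Q_s$ is a.s.\ positive definite. They may well be non-random data. We call $(\alpha_n)$ {\em moment matching} if
$$\alpha_n\text{ has mean }M_n\text{ and covariance matrix }Q_n\quad\text{for every }n\ge s.$$
Nothing else is required, and $\alpha_n$ may depend on the whole past. For any such sequence, $M_n$ and $Q_n$ have a.s.\ limits $M$ and $Q$; see Section \ref{prel}.

\subsection{Known rates of convergence}\label{known}

Garelli, Leisen, Pratelli and Rigo \cite{GLPR} introduced the following moment matching predictives. Take a random vector $Z$, whose law is called the {\em kernel}, such that
\begin{equation}\label{kernel}
E(Z)=0,\quad E(ZZ^\top)=I,\quad E\abs{Z}^{2+\epsilon}<\infty\text{ for some }\epsilon>0,\quad Z\text{ has a density }\phi.
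\end{equation}
Let $\mathcal{L}(a,B)$ be the law of $a+B^{1/2}Z$ and set $\alpha_n=\mathcal{L}(M_n,Q_n)$. By \cite[Theorem 4]{GLPR}, $Q$ is a.s.\ positive definite and
$$\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow 0,\quad\text{where }\alpha=\mathcal{L}(M,Q)\text{ and }\norm{\mu-\nu}=\sup_A\abs{\mu(A)-\nu(A)}.$$
(The recursion in \cite{GLPR} begins at $n=2$. We begin at $s$ because $Q_2$ is singular when $p\ge 2$; the proof applies unchanged from time $s$.) For the Gaussian kernel, \cite[Theorem 5]{GLPR} gives
\begin{equation}\label{old}
d_n\norm{\alpha_n-\alpha}\overset{P}\longrightarrow 0\quad\text{for all constants }d_n=o(\sqrt n),
\end{equation}
and it is checked there, for $p=1$, that $d_n=\sqrt n$ is not allowed. Which other kernels have the same rate is left open in \cite[Section 4]{GLPR}.

\medskip

\noindent Among related works, Fong and Yiu \cite{FY} prove a central limit theorem for the parameter of a plug-in predictive. Battiston and Cappello \cite{BC} show that the Gaussian rule generates an almost conditionally identically distributed sequence, and they prove central limit theorems for such sequences. Yung, Lee and Fong \cite{YLF} mix the empirical measure with a parametric law fitted by the method of moments, and they prove weak convergence. Their predictives are moment matching when the parametric law is Gaussian, and so is the Bayesian bootstrap. We know of no earlier rate better than $n^{-1/2}$ for moment matching predictives, and of no lower bound valid for all of them.

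\subsection{Our contribution}

For every moment matching sequence with $Q\ne 0$, the mean of $\alpha_n$ is at distance about $n^{-1/2}$ from its limit. One might thus expect $n^{-1/2}$ to be a barrier in total variation too. It is not: up to logarithms, the barrier is $n^{-1}$.

\medskip

\noindent Our main result (Theorem \ref{main}) is a series test that identifies all the monotone rates attainable in probability, when the limit $\alpha$ is non-degenerate and has a finite moment of a given order $u\ge 2$. The critical power is $n^{-u/(2u-2)}$. The lower bound holds for every moment matching sequence. The converse is proved by explicit Gaussian mixtures that depend on $n$ and, like the predictives of \cite{GLPR}, use the data only through $M_n$ and $Q_n$.

\medskip

\noindent Our second result (Theorem \ref{ls}) settles the question left open in \cite{GLPR}. No kernel satisfying \eqref{kernel} is faster than $n^{-1/2}$. Moreover, \eqref{old} holds exactly when $E\abs{Z}^4<\infty$ and the functions $\phi(x)$ and $x\,\phi(x)$ have bounded variation.

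\section{Results}\label{results}

\noindent We state the results here and prove them in the Appendix.

\subsection{Preliminaries and notation}\label{prel}

We write $x^{(i)}$ and $B^{(i,j)}$ for coordinates and entries, $\abs{\cdot}$ for the Euclidean norm, and $E_n$ for $E(\cdot\mid\F_n)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is non-negative definite. A random probability measure (r.p.m.) $\alpha$ is {\em non-degenerate} if $P(\alpha\text{ is a point mass})<1$.

\medskip

\noindent Let $\tilde x=(1,x^\top)^\top\in\R^{p+1}$. The {\em moment matrix} of a finite measure $\mu$ on $\R^p$ is $\int\tilde x\tilde x^\top\mu(dx)$. That of the empirical measure is
$$T_n=\frac1n\sum_{i=1}^n\tilde X_i\tilde X_i^\top=\begin{pmatrix}1&M_n^\top\\ M_n&S_n\end{pmatrix},\quad\text{where }S_n=Q_n+M_nM_n^\top.$$
Note that $\det T_n=\det Q_n$ and
\begin{equation}\label{rec}
T_{n+1}-T_n=\frac{\tilde X_{n+1}\tilde X_{n+1}^\top-T_n}{n+1}.
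\end{equation}
In particular, $T_n$ is positive definite for $n\ge s$. Moment matching means that $\alpha_n$ has moment matrix $T_n$. In this case, $(T_n:n\ge s)$ is a martingale of positive definite matrices, so it has an a.s.\ limit $T$. This yields the limits $M$ and $Q$.

\subsection{The attainable rates}

\begin{theorem}\label{main}
Fix $u\ge 2$ and a nondecreasing sequence of positive constants $d_n\rightarrow\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\sum_nd_n^{\,u-1}\,n^{-1-u/2}<\infty$.

\item[(b)] There are a moment matching sequence $(\alpha_n)$ and a non-degenerate r.p.m.\ $\alpha$ such that $\int\abs{x}^u\alpha(dx)<\infty$ a.s.\ and $d_n\norm{\alpha_n-\alpha}$ is bounded in probability.

\item[(c)] There are a moment matching sequence $(\alpha_n)$ and a r.p.m.\ $\alpha$ such that
$$\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow 0\quad\text{and}\quad d_n\norm{\alpha_n-\alpha}\overset{P}\longrightarrow 0.$$
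Moreover, for $n\ge s$, $\alpha_n$ is a function of $(n,M_n,Q_n)$ and is a mixture of at most $2+\log_4n$ Gaussian laws. Almost surely, $\alpha$ has a density, mean $M$, covariance matrix $Q$ and a finite $u$-th moment.
\end{itemize}
If $u=2$, the moment condition in {\rm(b)} can be omitted.
\end{theorem}

\begin{example}
Theorem \ref{main} shows that the rate
$$n^{-u/(2u-2)}\,(\log n)^b$$
is attainable, with a non-degenerate limit having a finite $u$-th moment, if and only if $b>1/(u-1)$. For $u=4$, the threshold is $n^{-2/3}(\log n)^{1/3}$. Taking $u=2$, no moment matching sequence converges to a non-degenerate limit at rate $(\log n)/n$, whereas $(\log n)^{1+\epsilon}/n$ is attainable for each $\epsilon>0$.
\end{example}

\noindent The series has a simple informal meaning. Between times $4^k$ and $4^{k+1}$, the sample mean makes an unpredictable move of size $2^{-k}$. To record this move using only a mass $1/d$, that mass must be placed at distance $2^{-k}d$, which adds $2^{-ku}d^{\,u-1}$ to the $u$-th moment. Condition (a) says that these costs are summable. The computation at a single scale is familiar from robust mean estimation; see e.g.\ \cite{SCV}. Theorem \ref{main} asserts that the costs of different scales necessarily add up, and that some predictive rule pays no more than their sum.

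\begin{remark}\label{light}
A polynomial gain over $n^{-1/2}$ is impossible with Gaussian tails. If (b) holds and, a.s., $\int e^{c\abs{x}^2}\alpha(dx)<\infty$ for some random $c>0$, then $d_n=O(\sqrt{n\log n})$.
\end{remark}

\subsection{Definition and asymptotics of the fast predictive distributions}\label{constr}

Gaussian mixtures are suggested in \cite[Section 4]{GLPR} as a way to fit the data better. We use them to store the binary digits of $T_n$ in separate components, so that a component stops changing once its digits have settled.

\medskip

\noindent Each positive definite matrix of order $p+1$ is the moment matrix of a multiple of a Gaussian law. Namely,
\begin{equation}\label{G}
A=\begin{pmatrix}w&b^\top\\ b&\Gamma\end{pmatrix}\quad\text{is the moment matrix of}\quad G(A)=w\,\mathcal{N}\Bigl(\frac bw,\ \frac{\Gamma-bb^\top/w}{w}\Bigr).
\end{equation}
Hence, any decomposition of $T_n$ into positive definite summands gives a Gaussian mixture with mean $M_n$ and covariance matrix $Q_n$.

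\medskip

\noindent Fix $u\ge 2$ and positive weights $(w_k:k\ge 0)$ such that, for some $\lambda>2$,
\begin{equation}\label{weights}
w_0\le\frac12,\qquad\lambda\le\frac{w_k}{w_{k+1}}\le 8,\qquad\sum_k2^{-ku}\,w_k^{1-u}<\infty.
\end{equation}
Define
$$t_k=\frac{4^{-k}}{w_k},\qquad v_k=\sum_{j\ge k}t_j,\qquad h_k=2^{\lfloor\log_2v_k\rfloor}.$$
The $v_k$ are finite because $t_k^{u-1}=2^{-k(u-2)}\,2^{-ku}w_k^{1-u}$. Since $t_k\le(4/\lambda)\,t_{k+1}$, we also have
\begin{equation}\label{rho}
v_k\le\rho\,v_{k+1},\quad\text{where }\rho=4/\lambda<2.
\end{equation}
Let $\lfloor\cdot\rfloor_h$ round each entry down to a multiple of $h$. For a positive definite matrix
$$\Theta=\begin{pmatrix}1&a^\top\\ a&B\end{pmatrix},\quad\text{set}\quad\Theta^{[k]}=\begin{pmatrix}1-w_k&\lfloor a\rfloor_{2^{-k}}^\top\\[2pt] \lfloor a\rfloor_{2^{-k}}&\lfloor B\rfloor_{h_k}-p\,(h_k+v_k)\,I\end{pmatrix}.$$
Then $\Theta^{[k]}\rightarrow\Theta$, uniformly in $\Theta$. The corrections on the diagonal make this convergence monotone.

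\begin{lemma}\label{pieces}
Let $A$ be either $\Theta^{[k+1]}-\Theta^{[k]}$ or $\Theta-\Theta^{[k]}$, with blocks named as in \eqref{G}. Then $w_k/2\le w\le w_k$ and $\Gamma\preceq 3p\,v_kI$. Moreover,
$$\Gamma-bb^\top/w\succeq(t_k/2)\,I\ \text{ in the first case},\qquad\Gamma-bb^\top/w\succeq(v_k/2)\,I\ \text{ in the second}.$$
In particular, $A$ is positive definite.
\end{lemma}

\noindent Let $m=m(\Theta)$ be the first index such that $\Theta^{[m]}$ is positive definite. Put $\K_k(\Theta)=G(\Theta)$ for $k<m$, and
\begin{align*}
\K_k(\Theta)&=G\bigl(\Theta^{[m]}\bigr)+\sum_{j=m}^{k-1}G\bigl(\Theta^{[j+1]}-\Theta^{[j]}\bigr)+G\bigl(\Theta-\Theta^{[k]}\bigr)\quad\text{for }k\ge m,\\
\K_\infty(\Theta)&=G\bigl(\Theta^{[m]}\bigr)+\sum_{j=m}^{\infty}G\bigl(\Theta^{[j+1]}-\Theta^{[j]}\bigr).
\end{align*}
These are absolutely continuous probability measures with moment matrix $\Theta$. Therefore, the predictives
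\begin{equation}\label{rule}
\alpha_n=\K_{k(n)}(T_n)\quad\text{for }n\ge s,\quad\text{where }k(n)=\lfloor\log_4n\rfloor,
\end{equation}
are moment matching.

\begin{theorem}\label{fast}
Under \eqref{weights} and \eqref{rule}, the matrix $T$ is a.s.\ positive definite. Letting $\alpha=\K_\infty(T)$,
$$\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow 0\quad\text{and}\quad\frac{\norm{\alpha_n-\alpha}}{w_{k(n)}}\ \text{ is bounded in probability}.$$
In addition, $\int\abs{x}^u\alpha(dx)$ and $\sup_{n\ge s}\int\abs{x}^u\alpha_n(dx)$ are a.s.\ finite.
\end{theorem}

\begin{example}
For $0<\epsilon\le 1$, the weights $w_k=\frac12\,4^{-k}(1+k/3)^{1+\epsilon}$ satisfy \eqref{weights} with $u=2$ and $\lambda=9/4$. They give $\norm{\alpha_n-\alpha}=O_P\bigl((\log n)^{1+\epsilon}/n\bigr)$, in any dimension and from any admissible starting sample.
\end{example}

\noindent The difficulty in Theorem \ref{fast} is that the remote components are themselves sampled, and the resulting outliers feed back into $T_n$. One has to show that this feedback neither makes $T$ singular nor keeps $T_n$ near a point where its digits change.

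\subsection{Location-scale predictive distributions}

We now return to the predictives of \cite{GLPR}. An integrable function on $\R^p$ has {\em bounded variation} if its first order distributional derivatives are finite signed measures.

\begin{theorem}\label{ls}
Assume \eqref{kernel}, and let $\alpha_n=\mathcal{L}(M_n,Q_n)$ for $n\ge s$ and $\alpha=\mathcal{L}(M,Q)$. Then
\begin{equation}\label{never}
\lim_{\delta\downarrow 0}\,\limsup_nP\bigl(\sqrt n\,\norm{\alpha_n-\alpha}\le\delta\bigr)=0.
\end{equation}
Furthermore, $\sqrt n\,\norm{\alpha_n-\alpha}$ is bounded in probability (equivalently, \eqref{old} holds) if and only if
\begin{equation}\label{bv}
E\abs{Z}^4<\infty\quad\text{and}\quad\phi(x),\ x^{(1)}\phi(x),\ldots,x^{(p)}\phi(x)\ \text{ have bounded variation}.
\end{equation}
\end{theorem}

\begin{example}
For $\phi$ of class $C^1$, the second part of \eqref{bv} reads $\int(1+\abs{x})\abs{\nabla\phi(x)}\,dx<\infty$. After standardization, \eqref{bv} holds for finite Gaussian mixtures, for the uniform law on a cube, and for Student's law with $\nu>4$ degrees of freedom. It fails for Student's law with $2<\nu\le 4$. When $p=1$, it also fails for a gamma law with shape parameter less than $1$, although all moments are finite.
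\end{example}

\section{Discussion}

The rate $n^{-1/2}$ of \cite{GLPR} is optimal among location-scale predictives, and optimal up to a factor $\sqrt{\log n}$ among moment matching predictives whose limit is non-degenerate with Gaussian tails. With heavier tails it can be almost squared, and Theorem \ref{main} gives the exact price in terms of moments.

\medskip

\noindent The rule \eqref{rule} is meant as an extremal example, not as a statistical proposal. It is discontinuous in the data and depends on the choice of coordinates. It does show that speed in total variation should be used with care when comparing resampling schemes. For every moment matching sequence, formula \eqref{recQ} below gives $E_n(Q_i)=\frac{n(i+1)}{(n+1)i}\,Q_n$ for $i\ge n\ge s$, whence
$$E_n\bigl\{(M-M_n)(M-M_n)^\top\bigr\}=\sum_{i\ge n}\frac{E_n(Q_i)}{(i+1)^2}=\frac{Q_n}{n+1}.$$
Thus, in mean square, the fast rule approximates $M$ no better than the Gaussian one.

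\medskip

\noindent We leave two questions open. One is which rates are attainable almost surely. The other is whether the series test changes if $\alpha_n$ must be a fixed function of $(M_n,Q_n)$, not depending on $n$.

\bigskip

\begin{center}\textbf{APPENDIX}\end{center}

\medskip

\noindent We shall use three standard facts.
\begin{itemize}
\item {\em Burkholder's inequality} \cite[Theorem 2.10]{HH}. There is a constant $c>0$ such that $E\abs{\sum_i\xi_i}^{3/2}\ge c\,E\{(\sum_i\xi_i^2)^{3/4}\}$ for all martingale differences $\xi_i$ with $\sum_iE(\xi_i^2)<\infty$.
\item {\em Lenglart's inequality} \cite[Lemma I.3.30]{JS}, in this form: a sequence of sums of martingale differences tends to $0$ in probability if the corresponding sums of conditional variances do.
\item {\em Young's inequality.} Convolution with a summable sequence is a bounded operator on $\ell^r$ for each $r\ge 1$.
\end{itemize}

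\medskip

\noindent We also need to know that a martingale does not settle near a prescribed grid. The next lemma adapts the anti-concentration results for controlled martingales in \cite{GPZ} and \cite{AZ}. The idea of proving such a result through a self-similar barrier function is taken from \cite{AZ}; see also \cite{LPS}.

\begin{lemma}\label{grid}
Let $(Y_n)$ be a real martingale and $\Delta_n=Y_{n+1}-Y_n$. Let $q_n>0$ be constants with $\sigma_n^2:=\sum_{i\ge n}q_i<\infty$. Suppose that, a.s.,
$$0<\liminf_n\frac{E_n(\Delta_n^2)}{q_n}\le\limsup_n\frac{E_n(\Delta_n^2)}{q_n}<\infty\quad\text{and}\quad E_n\abs{\Delta_n}^3=o(q_n\sigma_n).$$
Then $Y_n$ has an a.s.\ limit $Y$ and, for all constants $\eta_n>0$ with $\eta_n/\sigma_n\rightarrow\infty$,
$$P\bigl(\abs{Y-Y_n}<\dist(Y_n,\eta_n\mathbb{Z})\bigr)\longrightarrow 1.$$
\end{lemma}

\begin{proof}
Since $\{E_n(\Delta_n^2)\}^{3/2}\le E_n\abs{\Delta_n}^3$, the assumptions imply $q_n=o(\sigma_n^2)$. Hence $\sigma_{n+1}/\sigma_n\rightarrow 1$.

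Fix $\epsilon>0$. By Egorov's theorem, there are constants $c\in(0,1)$, $n_0$ and $\epsilon_n\rightarrow 0$ such that, with probability at least $1-\epsilon$,
$$c\,q_n\le E_n(\Delta_n^2)\le q_n/c\quad\text{and}\quad E_n\abs{\Delta_n}^3\le\epsilon_nq_n\sigma_n\quad\text{for all }n\ge n_0.$$
Let $\nu$ be the first $n\ge n_0$ at which one of these inequalities fails. It is a stopping time and $P(\nu=\infty)\ge 1-\epsilon$. For $n\ge n_0$, the series $\sum_{i\ge n}\Delta_i1_{\{\nu>i\}}$ converges a.s.\ and has second moment at most $\sigma_n^2/c$. As $\epsilon$ is arbitrary, $Y$ exists and $(Y-Y_n)/\sigma_n$ is bounded in probability. It remains to prove that $\dist(Y_n,\eta_n\mathbb{Z})/\sigma_n\rightarrow\infty$ in probability.

Set $\beta=c^2/2$ and
$$g(t,y)=t^{-\beta}\sum_{z\in\eta_n\mathbb{Z}}\exp\Bigl(-\frac{c\,(y-z)^2}{2t}\Bigr).$$
The operators $\partial_t$ and $\partial_y^2$ multiply the term of index $z$ by
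$$-\frac{c^2}{2t}+\frac{c\,(y-z)^2}{2t^2}\quad\text{and}\quad-\frac ct+\frac{c^2(y-z)^2}{t^2},$$
respectively. Therefore,
\begin{equation}\label{barrier}
(a/2)\,\partial_y^2g\le\partial_tg\quad\text{for all }a\in[c,1/c].
\end{equation}
For $t\le\eta_n^2$, the grid has spacing at least $\sqrt t$. Thus $g\le Ct^{-\beta}$, $\abs{\partial_y^3g}\le Ct^{-\beta-3/2}$ and $\abs{\partial_t^2g}\le Ct^{-\beta-2}$, where $C$ depends only on $c$.

Let $i\ge n_0$ be such that $\sigma_i\le\eta_n$, and write $t=\sigma_{i+1}^2$, so that $\sigma_i^2=t+q_i$. On $\{\nu>i\}$, Taylor's formula and \eqref{barrier} give
\begin{align*}
E_i\,g(t,Y_{i+1})&\le g(t,Y_i)+q_i\,\partial_tg(t,Y_i)+C\epsilon_iq_i\sigma_i\,t^{-\beta-3/2}\\
&\le g(\sigma_i^2,Y_i)+\epsilon_i'\,q_i\,t^{-\beta-1},
\end{align*}
where $\epsilon_i'=C(\epsilon_i\sigma_i/\sigma_{i+1}+q_i/\sigma_{i+1}^2)\rightarrow 0$.

Fix $\Lambda>1$ and let $\ell=\ell(n)$ be the first index with $\sigma_\ell^2\le\Lambda\sigma_n^2$. Then $\ell\rightarrow\infty$, $\sigma_\ell^2/\sigma_n^2\rightarrow\Lambda$, and $\sigma_\ell\le\eta_n$ for large $n$. Summing the last inequality over $\ell\le i<n$, and using $g\ge 0$, we obtain
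$$\sigma_n^{2\beta}\,E\bigl\{g(\sigma_n^2,Y_n)\,1_{\{\nu>n\}}\bigr\}\le C\,(\sigma_n/\sigma_\ell)^{2\beta}+\Lambda\sup_{i\ge\ell}\epsilon_i'\longrightarrow C\Lambda^{-\beta}.$$
If $\dist(Y_n,\eta_n\mathbb{Z})\le K\sigma_n$, then $\sigma_n^{2\beta}g(\sigma_n^2,Y_n)\ge e^{-cK^2/2}$. Hence, for each $K$,
$$\limsup_nP\bigl(\dist(Y_n,\eta_n\mathbb{Z})\le K\sigma_n\bigr)\le\epsilon+Ce^{cK^2/2}\Lambda^{-\beta}.$$
Let $\Lambda\rightarrow\infty$ and then $\epsilon\rightarrow 0$.
\end{proof}

\medskip

\noindent We begin with the results of Section \ref{constr}, since Theorem \ref{main} relies on them.

\begin{proof}[\textbf{Proof of Lemma \ref{pieces}}]
A symmetric $p\times p$ matrix with entries in $[0,h]$ lies between $-phI$ and $phI$. Recall also that $h_k\le v_k$ and that $h_k$ is an integer multiple of $h_{k+1}$.

In the first case, $w=w_k-w_{k+1}\in[w_k/2,w_k]$ and the entries of $b$ lie in $[0,2^{-k-1}]$. So $\abs{b}^2/w\le p\,t_k/2$. Moreover,
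$$\Gamma=\bigl(\lfloor B\rfloor_{h_{k+1}}-\lfloor B\rfloor_{h_k}\bigr)+p\,(h_k-h_{k+1})I+p\,t_kI,$$
and the matrix in brackets has entries in $[0,h_k-h_{k+1}]$. Hence $p\,t_kI\preceq\Gamma\preceq 3p\,v_kI$, and the claim follows.

In the second case, $w=w_k$, $\abs{b}^2/w\le p\,t_k$ and $\Gamma=(B-\lfloor B\rfloor_{h_k})+p\,(h_k+v_k)I$. Hence $p\,v_kI\preceq\Gamma\preceq 3p\,v_kI$. Finally, $v_k-t_k=v_{k+1}\ge v_k/2$ by \eqref{rho}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{fast}}]
When $n$ and $k$ appear together, $k$ stands for $k(n)$. Thus $4^k\le n<4^{k+1}$. The letter $C$ denotes non-random constants.

\medskip

\noindent\textbf{Step 1: Moment bounds.}

\medskip

\noindent Fix $r\ge 2$. If $\mu$ is a Gaussian law and $f$ is a polynomial of degree at most $2$, then $\int\abs{f}^rd\mu\le C(\int f^2d\mu)^{r/2}$, with $C$ depending only on $p$ and $r$. (Reduce to the standard Gaussian law and use the equivalence of norms in finite dimension.) Now $\alpha_n=\sum_j\pi_j\mu_j$, where the $\mu_j$ are Gaussian and all the weights satisfy $\pi_j\ge w_k$. Hence
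\begin{equation}\label{hyper}
\int\abs{f}^rd\alpha_n\le C\sum_j\pi_j^{1-r/2}\Bigl(\pi_j\int f^2d\mu_j\Bigr)^{r/2}\le C\,w_k^{1-r/2}\Bigl(\int f^2d\alpha_n\Bigr)^{r/2}.
\end{equation}
Similarly, $\int\abs{x}^r\,dG(A)\le Cw^{1-r/2}(\tr\Gamma)^{r/2}$. The first component of $\K_k(\Theta)$ has $w\ge 1/2$ and $\Gamma\preceq B$, and the others are covered by Lemma \ref{pieces}. So, for $0\le k\le\infty$,
\begin{equation}\label{mom}
\int\abs{x}^r\,d\K_k(\Theta)\le C\Bigl\{(\tr B)^{r/2}+\sum_{j=0}^kw_j^{1-r/2}v_j^{r/2}\Bigr\}.
\end{equation}

\medskip

\noindent\textbf{Step 2: $T$ is a.s.\ positive definite.}

\medskip

\noindent As in \cite{GLPR}, we follow the determinant. Let $W_n=\abs{T_n^{-1/2}\tilde X_{n+1}}^2$. By \eqref{rec},
$$\log\frac{\det T_{n+1}}{\det T_n}=\log\frac{1+W_n/n}{(1+1/n)^{p+1}}=\frac{W_n-p-1}{n}+O\Bigl(\frac{1+W_n^2}{n^2}\Bigr).$$
Each coordinate of $T_n^{-1/2}\tilde x$ has second moment $1$ under $\alpha_n$. Thus $E_n(W_n)=p+1$, and \eqref{hyper} with $r=4$ gives $E_n(W_n^2)\le C/w_k$. It follows that
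$$\sum_nE(W_n^2)/n^2\le C\sum_kt_k<\infty.$$
Hence the series $\sum_nW_n^2/n^2$ and the martingale series $\sum_n(W_n-p-1)/n$ converge a.s. So $\log\det T_n$ has a finite limit a.s.

Since $\Theta^{[j]}\rightarrow\Theta$ uniformly, we also get $m_0:=\sup_{n\ge s}m(T_n)<\infty$ a.s.

\medskip

\noindent\textbf{Step 3: Lemma \ref{grid} applies to each entry of $M_n$ and of $S_n$.}

\medskip

\noindent Such an entry is $Y_n=\frac1n\sum_{j\le n}f(X_j)$, where $f(x)=x^{(i)}$ or $f(x)=x^{(i)}x^{(l)}$. By \eqref{rec},
$$\Delta_n=\frac{f(X_{n+1})-\int f\,d\alpha_n}{n+1}\quad\text{and}\quad E_n(\Delta_n^2)=\frac{\mathrm{Var}_{\alpha_n}(f)}{(n+1)^2}.$$
If $f(x)=x^{(i)}$, then $\mathrm{Var}_{\alpha_n}(f)\rightarrow Q^{(i,i)}>0$ a.s., and we take $q_n=n^{-2}$. If $f(x)=x^{(i)}x^{(l)}$, we take
$$q_n=\frac{\kappa_k}{n^2},\quad\text{where }\kappa_k=\sum_{j=0}^k\frac{v_j^2}{w_j}.$$
In this case, \eqref{mom} with $r=4$ gives $\mathrm{Var}_{\alpha_n}(f)=O(\kappa_k)$ a.s. For the opposite bound, note that the variance of $f$ under $\mathcal{N}(a,\Sigma)$ is at least $\Sigma^{(i,i)}\Sigma^{(l,l)}$, and that the variance under a mixture is at least the mixture of the variances. By Lemma \ref{pieces}, for $k\ge m_0$,
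\begin{equation}\label{varlow}
\mathrm{Var}_{\alpha_n}(f)\ge\frac14\Bigl\{\sum_{j=m_0}^{k-1}\frac{t_j^2}{w_j}+\frac{v_k^2}{w_k}\Bigr\}.
\end{equation}
Since $v_j=t_j+\ldots+t_{k-1}+v_k$ and $w_{j+1}\le w_j/2$, we have
$$\frac{v_j}{\sqrt{w_j}}\le\sum_{r=j}^{k-1}2^{(j-r)/2}\frac{t_r}{\sqrt{w_r}}+2^{(j-k)/2}\frac{v_k}{\sqrt{w_k}}\quad\text{for }j\le k.$$
By Young's inequality, $\sum_{j=m_0}^kv_j^2/w_j$ is at most $C$ times the right side of \eqref{varlow}. Therefore $\liminf_n\mathrm{Var}_{\alpha_n}(f)/\kappa_k>0$ a.s.

It remains to check the third moments. In both cases $n^2q_n$ is nondecreasing, so that $\sigma_n^2\ge nq_n$. (Finiteness of $\sigma_n$ is shown in Step 4.) By \eqref{hyper} with $r=3$, a.s.,
$$E_n\abs{\Delta_n}^3=O\bigl(w_k^{-1/2}q_n^{3/2}\bigr)=O\bigl((nw_k)^{-1/2}q_n\sigma_n\bigr)=o(q_n\sigma_n),$$
because $1/(nw_k)\le t_k\rightarrow 0$.

\medskip

\noindent\textbf{Step 4: The size of $\sigma_n$.}

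\medskip

\noindent For the entries of $M_n$, we have $\sigma_n=O(2^{-k})$. For those of $S_n$, \eqref{rho} yields
\begin{align*}
\sigma_n^2\le 3\sum_{i\ge k}4^{-i}\kappa_i&=4\sum_{j\le k}4^{j-k}\,t_jv_j^2+4\sum_{j>k}t_jv_j^2\\
&\le 4v_k^2\,\Bigl\{\sum_{j\le k}(\rho^2/4)^{k-j}\,t_j+v_{k+1}\Bigr\}.
\end{align*}
The term in braces tends to $0$, since $\rho<2$ and $t_j\rightarrow 0$. As $h_k>v_k/2$, this shows that $\sigma_n=o(h_k)$.

\medskip

\noindent\textbf{Step 5: Convergence.}

\medskip

\noindent The grids are nested, so $T_n^{[j]}=T^{[j]}$ implies $T_n^{[i]}=T^{[i]}$ for all $i\le j$. If also $m(T)\le j\le k$, then $m(T_n)=m(T)$, and $\alpha_n$ and $\alpha$ share components of total mass $1-w_j$. Thus
\begin{equation}\label{share}
T_n^{[j]}=T^{[j]}\ \text{ and }\ m(T)\le j\le k\quad\Longrightarrow\quad\norm{\alpha_n-\alpha}\le w_j.
\end{equation}
By Lemma \ref{grid} with constant $\eta_n$, a.s.\ no entry of $M$ or of $\lim_nS_n$ is a dyadic rational. Hence, a.s., for each $j$ we have $T_n^{[j]}=T^{[j]}$ eventually. By \eqref{share}, $\norm{\alpha_n-\alpha}\rightarrow 0$ a.s.

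Next, take integers $j_n\rightarrow\infty$ with $k(n)-j_n\rightarrow\infty$. By Step 4, Lemma \ref{grid} can be used with $\eta_n=2^{-j_n}$ for the entries of $M_n$ and with $\eta_n=h_{j_n}$ for those of $S_n$. Hence $P(T_n^{[j_n]}=T^{[j_n]})\rightarrow 1$. By \eqref{share} and \eqref{weights},
$$P\bigl(\norm{\alpha_n-\alpha}\le 8^{\,k(n)-j_n}\,w_{k(n)}\bigr)\longrightarrow 1.$$
Since $k(n)-j_n$ may diverge as slowly as we wish, $\norm{\alpha_n-\alpha}/w_{k(n)}$ is bounded in probability.

\medskip

\noindent\textbf{Step 6: Moments of order $u$.}

\medskip

\noindent For $u=2$, it is enough to recall that the moment matrices are $T_n$ and $T$. Let $u>2$ and $\theta=1-2/u>0$. Then
$$w_j^{-\theta}v_j\le\sum_{i\ge j}2^{-(i-j)\theta}\,w_i^{-\theta}t_i\quad\text{and}\quad\sum_i(w_i^{-\theta}t_i)^{u/2}=\sum_i2^{-iu}w_i^{1-u}<\infty.$$
By Young's inequality, $\sum_jw_j^{1-u/2}v_j^{u/2}<\infty$. Now apply \eqref{mom} with $r=u$.
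\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Since $(d_n)$ is nondecreasing, (a) is equivalent to
\begin{equation}\label{cond}
\sum_k2^{-ku}\,d_{4^k}^{\,u-1}<\infty.
\end{equation}
Clearly (c) implies (b). Step 1 proves that (a) implies (c), and Steps 2 and 3 prove that (b) implies (a).

\medskip

\noindent\textbf{Step 1: Choice of the weights.}

\medskip

\noindent Let $\gamma=u/(u-1)\in(1,2]$ and fix $\lambda\in(2,2^\gamma)$. By \eqref{cond}, there are constants $D_k\ge 2$ such that $D_k/d_{4^{k+1}}\rightarrow\infty$ and $(2^{-k\gamma}D_k)\in\ell^{u-1}$. Define
$$\frac1{w_k}=\sum_{j\le k}\lambda^{k-j}D_j+\sum_{j>k}8^{k-j}D_j.$$
Since $\lambda<2^\gamma<8$, the sequence $(2^{-k\gamma}/w_k)$ is the convolution of $(2^{-k\gamma}D_k)$ with a summable sequence. So it belongs to $\ell^{u-1}$, which is the last condition in \eqref{weights}. The other two hold because $w_k\le 1/D_k$ and, when $k$ increases by $1$, each term above is multiplied by $\lambda$ or by $8$. Finally, $d_nw_{k(n)}\rightarrow 0$. Thus (c) follows from Theorem \ref{fast}.

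\medskip

\noindent\textbf{Step 2: Under (b), $M$ cannot be guessed at time $n$ with error $o(n^{-1/2})$.}

\medskip

\noindent Since $d_n\rightarrow\infty$, we have $\norm{\alpha_n-\alpha}\rightarrow 0$ a.s.\ along a subsequence. The second moments of the $\alpha_n$ are a.s.\ bounded. By uniform integrability and Fatou's lemma, $\alpha$ has mean $M$, a finite second moment, and covariance matrix $\preceq Q$ a.s. This proves the last sentence of the theorem. Since $\alpha$ is non-degenerate, it also shows that $P(Q^{(i,i)}>0)>0$ for some $i$. From now on we look only at this coordinate, keeping the filtration $(\F_n)$, and we write as if $p=1$.

Let $L_n=X_{n+1}-M_n$. Then $E_n(L_n)=0$, $E_n(L_nL_n^\top)=Q_n$ and
\begin{equation}\label{recQ}
M_{n+1}-M_n=\frac{L_n}{n+1},\qquad(n+1)\,Q_{n+1}=n\,Q_n+\frac{n}{n+1}\,L_nL_n^\top.
\end{equation}
In particular, $E(Q_n)\le E(Q_s)<\infty$. Define
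$$Y_n=\sqrt n\,(M-M_n)=\sqrt n\sum_{i\ge n}\frac{L_i}{i+1}.$$
Then $E_n(Y_n)=0$ and $E(Y_n^2)\le E(Q_s)$. By \eqref{recQ},
$$n\sum_{i\ge n}\frac{L_i^2}{(i+1)^2}\ge\frac1{4n}\sum_{i=n}^{2n-1}L_i^2\ge\frac{2Q_{2n}-Q_n}{4}\overset{a.s.}\longrightarrow\frac Q4.$$
Burkholder's inequality and Fatou's lemma give $\liminf_nE\abs{Y_n}^{3/2}>0$.

On an enlarged space, let $Y_n'$ be a copy of $Y_n$ that is conditionally independent of it given $\F_n$. By the inequalities of Jensen and H\"older, for each $\delta>0$,
$$E\abs{Y_n}^{3/2}\le E\abs{Y_n-Y_n'}^{3/2}\le(2\delta)^{3/2}+\{2E(Q_s)\}^{3/4}\,P\bigl(\abs{Y_n-Y_n'}>2\delta\bigr)^{1/4}.$$
So there is $\delta>0$ such that $P(\abs{Y_n-Y_n'}>2\delta)\ge 2\delta$ for large $n$. This probability is at most $2P(\abs{Y_n-\zeta}>\delta)$ for any $\F_n$-measurable $\zeta$. Hence, for large $n$,
\begin{equation}\label{guess}
P\bigl(\abs{M-\xi}>\delta/\sqrt n\bigr)\ge\delta\quad\text{for every }\F_n\text{-measurable }\xi.
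\end{equation}

\medskip

\noindent\textbf{Step 3: The tails of $\alpha$.}

\medskip

\noindent For $r>0$, define $g_r(x)=\max\{-r,\min(x,r)\}$ and $\tau(r)=\int(\abs{x}-r)^+\alpha(dx)$. Since $\alpha$ has mean $M$,
$$\Bigl\lvert M-\int g_r\,d\alpha_n\Bigr\rvert\le\tau(r)+2r\,\norm{\alpha_n-\alpha}.$$
Choose $K>0$ such that $P(d_n\norm{\alpha_n-\alpha}>K)\le\delta/2$ for all $n$, and set
$$r_k=\frac{\delta\,2^{-k}d_{4^k}}{4K},\qquad H_k=\bigl\{\tau(r_k)\ge\delta\,2^{-k-1}\bigr\}.$$
Applying \eqref{guess} with $n=4^k$ and $\xi=\int g_{r_k}d\alpha_n$, we obtain
\begin{equation}\label{Hk}
P(H_k)\ge\delta/2\quad\text{for large }k.
\end{equation}
If $H_k$ occurs and $r\le r_k$, then $2^{-k}\le 2\tau(r)/\delta$. For fixed $r$, the sum of $2^{-k}$ over all such $k$ is therefore at most $4\tau(r)/\delta$. Writing $r_k^{u-1}=(u-1)\int_0^{r_k}r^{u-2}dr$, we get
$$\sum_k2^{-k}r_k^{u-1}1_{H_k}\le\frac{4(u-1)}{\delta}\int_0^\infty r^{u-2}\tau(r)\,dr=\frac{4}{u\delta}\int\abs{x}^u\alpha(dx).$$
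Take $b$ such that the event $H=\{\int\abs{x}^u\alpha(dx)\le b\}$ has probability at least $1-\delta/4$. By \eqref{Hk}, $P(H\cap H_k)\ge\delta/4$ for large $k$. Integrating the last display over $H$ yields $\sum_k2^{-k}r_k^{u-1}<\infty$, which is \eqref{cond}.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{light}}]
There are constants $c',C'>0$ such that, with probability at least $1-\delta/4$, we have $\tau(r)\le C'e^{-c'r^2}$ for all $r$. By \eqref{Hk}, this event meets $H_k$ for large $k$. Hence $r_k=O(\sqrt k)$, that is, $d_{4^k}=O(2^k\sqrt k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ls}}]
Write $R_n=Q_n^{1/2}$ and $R=Q^{1/2}$, and let $\mathcal{S}$ be the space of symmetric $p\times p$ matrices. For $n\ge s$, we have $X_{n+1}=M_n+R_nZ_{n+1}$, where $Z_{n+1}$ is distributed as $Z$ and independent of $\F_n$. As shown in the proof of \cite[Theorem 4]{GLPR},
\begin{equation}\label{logdet}
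\log\frac{\det Q}{\det Q_n}=\sum_{i>n}\Bigl\{\log\Bigl(1+\frac{\abs{Z_i}^2}{i}\Bigr)+p\,\log\Bigl(1-\frac1i\Bigr)\Bigr\},
\end{equation}
and the series converges a.s.

\medskip

\noindent\textbf{Step 1: Fluctuations of $M_n$ and $Q_n$.}

\medskip

\noindent By \eqref{recQ},
$$M-M_n=\sum_{i>n}\frac{R_{i-1}Z_i}{i},\qquad Q-Q_n=\sum_{i>n}R_{i-1}\Bigl\{\frac{Z_iZ_i^\top-I}{i}-\frac{Z_iZ_i^\top}{i^2}\Bigr\}R_{i-1}.$$
Since $\sup_{i\ge n}\abs{R_i-R_n}\rightarrow 0$ a.s., Lenglart's inequality allows us to replace $R_{i-1}$ by $R_n$ in the first sum, with error $o_P(n^{-1/2})$. Thus
\begin{equation}\label{U}
\sqrt n\,(M-M_n)=R_nU_n+o_P(1),\quad\text{where }U_n=\sqrt n\sum_{i>n}\frac{Z_i}{i}.
\end{equation}
The vector $U_n$ is independent of $\F_n$, and it converges in distribution to $\mathcal{N}(0,I)$ by Lindeberg's theorem.

Suppose $E\abs{Z}^4<\infty$. The terms with $i^2$ in the denominator sum to $O_P(1/n)$, and the same argument gives
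\begin{equation}\label{V}
\sqrt n\,(Q-Q_n)=R_nV_nR_n+o_P(1),\quad\text{where }V_n=\sqrt n\sum_{i>n}\frac{Z_iZ_i^\top-I}{i}.
\end{equation}
The pair $(U_n,V_n)$ is independent of $\F_n$. It converges in distribution to a centered Gaussian pair $(U,V)$ with the covariance of $(Z,ZZ^\top)$. Since $Z$ has a density, no non-constant polynomial in $Z$ is a.s.\ constant. Hence $(U,V)$ has a density on $\R^p\times\mathcal{S}$.

\medskip

\noindent\textbf{Step 2: Small affine perturbations of the kernel.}

\medskip

\noindent For $b\in\R^p$ and any $p\times p$ matrix $H$, let $\omega(b,H)$ be the total variation distance between the laws of $Z+b+HZ$ and $Z$. Then
$$\norm{\alpha_n-\alpha}=\omega(b_n,H_n),\quad\text{where }b_n=R^{-1}(M_n-M),\quad H_n=R^{-1}(R_n-R).$$
Let $f$ range over the smooth functions with compact support and $\abs{f}\le 1$. We have $2\,\omega(b,H)=\sup_fE\{f(Z+b+HZ)-f(Z)\}$, and we define
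$$N(b,H)=\sup_fE\bigl\{\nabla f(Z)^\top(b+HZ)\bigr\}.$$
This is a seminorm with values in $[0,\infty]$. If $(e_i)$ is the canonical basis, $N(e_i,0)$ and $N(0,e_ie_j^\top)$ are the total variations of $\partial_i\phi$ and $\partial_i(x^{(j)}\phi)$. So the second part of \eqref{bv} holds if and only if $N$ is everywhere finite.

We need two inequalities. Differentiating $f_t(z)=f(z+tb+tHz)$ gives $\partial_tf_t(z)=\nabla f_t(z)^\top(I+tH)^{-1}(b+Hz)$. Hence, for $\abs{H}<1$,
\begin{equation}\label{upper}
2\,\omega(b,H)\le\int_0^1N\bigl((I+tH)^{-1}b,\,(I+tH)^{-1}H\bigr)\,dt.
\end{equation}
In the other direction, by dominated convergence for each fixed $f$,
\begin{equation}\label{lsc}
r_n\rightarrow\infty\ \text{ and }\ r_n\,(b_n',H_n')\rightarrow(b,H)\quad\Longrightarrow\quad\liminf_n2\,r_n\,\omega(b_n',H_n')\ge N(b,H).
\end{equation}

Under \eqref{bv}, inequality \eqref{upper} gives $\omega(b,H)=O(\abs{b}+\abs{H})$ near the origin. By \eqref{U} and \eqref{V}, $\sqrt n\,\norm{\alpha_n-\alpha}$ is then bounded in probability.

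\medskip

\noindent\textbf{Step 3: Proof of \eqref{never}.}

\medskip

\noindent Suppose $N(b,H)=0$. By a cut-off argument, $E\{\nabla f(Z)^\top(b+HZ)\}=0$ for every polynomial $f$ of degree at most $2$. This gives $b=0$ and $H+H^\top=0$. If moreover $H=R^{-1}B$ with $B\in\mathcal{S}$, then $R^{-1}B+BR^{-1}=0$, so that $B=0$. Thus $N$ is strictly positive on the unit sphere of $\R^p\times R^{-1}\mathcal{S}$. By \eqref{lsc} and compactness of this sphere, there is a.s.\ a random $c>0$ such that
\begin{equation}\label{lip}
\norm{\alpha_n-\alpha}\ge c\,\bigl(\abs{M_n-M}+\abs{Q_n-Q}\bigr)\quad\text{for large }n.
\end{equation}
Together with \eqref{U}, this proves \eqref{never}.

\medskip

\noindent In the last two steps, we assume that $\sqrt n\,\norm{\alpha_n-\alpha}$ is bounded in probability.

\medskip

\noindent\textbf{Step 4: $E\abs{Z}^4<\infty$.}

\medskip

\noindent By \eqref{lip}, the variables $\sqrt n\,\log(\det Q/\det Q_n)$ are bounded in probability. So there is $\theta>0$ at which all their characteristic functions have modulus at least $1/2$. The terms in \eqref{logdet} are independent. Let $Z'$ be an independent copy of $Z$, and apply $1-x\le-\log x$ to the squared moduli of the characteristic functions of these terms. We get
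$$E\sum_{i=n+1}^{2n}\Bigl\{1-\cos\Bigl(\theta\sqrt n\,\log\frac{i+\abs{Z}^2}{i+\abs{Z'}^2}\Bigr)\Bigr\}\le\log 4.$$
As $n\rightarrow\infty$, the sum converges pointwise to $\theta^2(\abs{Z}^2-\abs{Z'}^2)^2/4$. By Fatou's lemma this limit is integrable, so that $E\abs{Z}^4<\infty$.

\medskip

\noindent\textbf{Step 5: $N$ is everywhere finite.}

\medskip

\noindent Now \eqref{V} is available. Let $J_R(V)$ be the solution $B\in\mathcal{S}$ of $RB+BR=RVR$. The map $J_R$ is a linear bijection of $\mathcal{S}$. By Step 1 and the delta method,
$$-\sqrt n\,(b_n,H_n)\overset{dist}\longrightarrow\bigl(U,\,R^{-1}J_R(V)\bigr),$$
with $(U,V)$ independent of $R$. Since $\sqrt n\,\omega(b_n,H_n)$ is bounded in probability, Skorohod's representation and \eqref{lsc} show that $N$ is a.s.\ finite at this limit. Given $R$, the limit has a density on $\R^p\times R^{-1}\mathcal{S}$. As $\{N<\infty\}$ is a linear space, it contains $\R^p\times R^{-1}\mathcal{S}$ a.s.

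In particular, $N(b,0)<\infty$ for all $b$, and $Q^{-1/2}$ belongs a.s.\ to the non-random linear space
$$\mathcal{W}=\bigl\{A\in\mathcal{S}:N(0,AB)<\infty\text{ for all }B\in\mathcal{S}\bigr\}.$$
Suppose $\mathcal{W}\ne\mathcal{S}$. Take a linear functional $\ell\ne 0$ on $\mathcal{S}$ that vanishes on $\mathcal{W}$, and let $F(B)=\ell(B^{-1/2})$ for positive definite $B$. Then $F(Q)=0$ a.s. The derivative $F'$ never vanishes, because $B\mapsto B^{-1/2}$ is a diffeomorphism. By \eqref{V},
$$\sqrt n\,F(Q_n)+F'(Q_n)[R_nV_nR_n]\overset{P}\longrightarrow 0.$$
Given $\F_n$, however, the first term is constant and the second is asymptotically Gaussian with positive variance. So the characteristic function of the sum cannot tend to $1$, a contradiction.

Hence $\mathcal{W}=\mathcal{S}$. Finally, each $e_ie_j^\top$ is a product of two symmetric matrices, since $e_ie_j^\top=e_ie_i^\top(e_ie_j^\top+e_je_i^\top)$ for $i\ne j$. Thus $N$ is everywhere finite, and \eqref{bv} holds.
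\end{proof}

\end{document}
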